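# How far from integral is the two stage stochastic polytope of a linear matroid? The golden ratio in characteristic zero

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural linear program for the two stage stochastic maximum weight forest problem is totally dual integral (TDI) with two scenarios, and can have a gap with three. The same program is defined for every matroid, and the general guarantees published for it tend to $1/2$ as the number of scenarios grows.

We determine the exact gap for the class of matroids representable in characteristic zero. For any finite number of scenarios, the integer optimum is at least $\varphi=(\sqrt5-1)/2$ times the linear optimum, and no larger constant is valid. Given a rational representation and a list of scenarios, a randomized polynomial algorithm achieves the ratio $\varphi-\varepsilon$, while the ratio $\varphi+\varepsilon$ is NP-hard. The main tool is an inequality for the expected matroid rank of a determinantal random set.

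For forests, the worst ratio lies between $\varphi$ and $1/\sqrt2$. Our positive results do not cover matroids without a representation in characteristic zero.

## 1 Introduction, notation and generalities

### 1.1 Introduction

Let $M$ be a matroid with rank function $r$ on a ground set $E$, partitioned into $X$ and $Y$. The guiding example is the matroid of forests of a graph.

A first stage element $e\in X$ has a known weight $c_e\ge0$. After an independent subset of $X$ has been chosen, one of $K$ scenarios occurs. Scenario $k$ has probability $\pi_k$ and gives a weight $c_{jk}\ge0$ to each $j\in Y$. The chosen set may then be extended by elements of $Y$. The problem reads

$$
z_{IP}=\begin{cases}
\max\ \sum_{e\in X}c_ex_e+\sum_{k=1}^K\pi_k\sum_{j\in Y}c_{jk}z_{jk}\\
x(S\cap X)+z_k(S\cap Y)\le r(S),\quad S\subseteq E,\ 1\le k\le K\\
x\in\{0,1\}^X,\quad z_k\in\{0,1\}^Y .
\end{cases}\tag{1}
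$$

We call $z_{LP}$ the value of its linear relaxation. An element available at both stages is modelled by two parallel copies.

Letournel, Lisser and Schulz [8] studied this system for forests. They showed that it is TDI for $K=2$, and gave an example with $K=3$ and $z_{IP}/z_{LP}\le41/43.5$. They named approximation as the next question. Escoffier et al. [5] obtained the ratio $K/(2K-1)$ for spanning trees.

The closest recent work is by Zhou, Gu, Du and Sun [12]. For arbitrary matroids they obtain $K/(2K-2)$, together with bounds depending on the structure of the matroid. They prove that ratios above $4/5$ are NP-hard for binary matroids, and they leave the best universal constant open.

We find this constant for matroids representable over a field of characteristic zero. This class contains the graphic, cographic, regular and transversal matroids, and all gammoids. Put $\varphi=(\sqrt5-1)/2\approx0.618$.

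* In this class, $z_{IP}\ge\varphi\,z_{LP}$ for every $K$. Given a rational representation, a solution of expected value at least $(\varphi-\varepsilon)z_{LP}$ can be found in polynomial time (Theorem 3.3).
* Over every field, there are instances with $z_{IP}\le(\varphi+\varepsilon)z_{LP}$, and the ratio $\varphi+\varepsilon$ is NP-hard when $K$ is part of the input (Theorem 4.3).

In [8], the cost of a first stage edge is split among the scenarios. Here we split the first stage variables along orthogonal directions of the space representing $M$. The rounding never looks at the scenarios: one random set leaves enough room for all of them.

Several tools are borrowed. Determinantal rounding is familiar from Asadpour et al. [1], and the scaling of vectors that it needs goes back to Barthe [3] and Forster [7]. Lyons [9] developed the exterior algebra approach to determinantal laws and proved their stochastic domination for nested subspaces. Our Lemma 2.1 is a quantitative form of that domination for matroid ranks. The usual analysis of dependent rounding [4] compares a random set with a fully independent sample, whereas Lemma 2.1 makes only one element independent. The hardness proof uses parallel repetition [10] and partition systems in the manner of Feige [6].

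Section 2 proves the inequality on determinantal sets, and Section 3 applies it to (1). Section 4 gives the matching examples and the hardness result. Section 5 returns to forests.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$. A finite matroid representable in characteristic zero is representable over $\mathbb C$, since finitely generated extensions of $\mathbb Q$ embed in $\mathbb C$. Inner products are conjugate linear in the first argument, and $\preceq$ is the semidefinite order. The span of the vectors representing a set $F$ is $\langle F\rangle$.

We use three standard facts [11]. The nonnegative solutions of the rank inequalities form the convex hull $P(M)$ of the independent sets. Separation over $P(M)$ takes polynomial time. Finally, the greedy algorithm extends an independent set $F\subseteq X$ optimally in scenario $k$, and gains

$$
\int_0^\infty\big(r(F\cup Y_{k,s})-|F|\big)\,ds,\qquad Y_{k,s}=\{j\in Y:c_{jk}>s\}.\tag{2}
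$$

## 2 Determinantal sets and the addition of one element

### 2.1 Determinantal laws

Let $Q$ be a Hermitian matrix indexed by $X$, with $0\preceq Q\preceq I$. There is a unique law $\mathcal D(Q)$ of a random set $F\subseteq X$ such that
$$\Pr[S\subseteq F]=\det Q_{S,S}\quad\text{for all }S\subseteq X.$$
We call $Q$ its kernel. We need the following properties [9].

1. For $X'\subseteq X$, the set $F\cap X'$ has law $\mathcal D(Q_{X',X'})$.
2. If $Q=AA^*$, where $A$ has $p$ orthonormal columns, then $|F|=p$ and $\Pr[F=S]=|\det A_S|^2$. Here $A_S$ consists of the rows indexed by $S$.
3. If $Q$ is the Gram matrix of vectors $(u_e)_{e\in X}$, then the vectors indexed by $F$ are almost surely linearly independent.

### 2.2 A rank one increase of the kernel

Adding $ww^*$ to the kernel raises the probability of $e$ by $|w_e|^2$. For the rank of any matroid, this turns out to be at least as good as adding one independently drawn element with these probabilities.

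**Lemma 2.1.** *Let $N$ be any matroid on $X$, with rank $r_N$ and closure $\mathrm{cl}$. Let $Q\succeq0$ and $w\in\mathbb C^X$ satisfy $Q+ww^*\preceq I$. If $F\sim\mathcal D(Q)$ and $F^+\sim\mathcal D(Q+ww^*)$, then*
$$
\mathbb E\,r_N(F^+)\ \ge\ \mathbb E\,r_N(F)+\sum_{e\in X}|w_e|^2\Pr[e\notin\mathrm{cl}(F)].
$$

*Proof.* We first reduce to projections. Write $Q=AA^*$ and $C=[\,w\ A\,]$. Since $CC^*\preceq I$, also $C^*C\preceq I$. Appending the rows of $(I-C^*C)^{1/2}$ to $C$ makes its columns orthonormal. Index the new rows by new elements, and add these to $N$ as loops. By property 1, neither side of the inequality changes. We may therefore assume that $w$ and the $p$ columns of $A$ are orthonormal.

The exterior algebra of $\mathbb C^X$ has an orthonormal basis indexed by the subsets of $X$. Let $b_e$ be exterior multiplication by the $e$-th unit vector, and put $b=\sum_ew_eb_e$. These operators satisfy
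$$b_e^*b_g+b_gb_e^*=\delta_{eg}I .$$
Let $\xi$ be the exterior product of the columns of $A$, and let $\zeta=b\xi$. By property 2, $\Pr[F=S]=|\xi_S|^2$ and $\Pr[F^+=S]=|\zeta_S|^2$. As $w$ is a unit vector orthogonal to the columns of $A$,
$$
b^*\xi=0,\qquad b^*\zeta=\xi,\qquad b_e^*\zeta=w_e\xi-b\,b_e^*\xi.\tag{3}
$$

Let $h_e(S)$ be $1$ if $e\notin\mathrm{cl}(S)$ and $0$ otherwise. Regard $r_N$ and $h_e$ as diagonal operators. Since $r_N(S+e)=r_N(S)+h_e(S)$, we have $r_Nb_e=b_e(r_N+h_e)$. Using (3),
$$
\begin{aligned}
\langle\zeta,r_N\zeta\rangle
&=\langle b^*\zeta,r_N\xi\rangle+\sum_ew_e\langle b_e^*\zeta,h_e\xi\rangle\\
&=\langle\xi,r_N\xi\rangle+\sum_e|w_e|^2\langle\xi,h_e\xi\rangle+\Delta,
\end{aligned}
$$
where $\Delta=-\sum_ew_e\langle b_e^*\xi,b^*h_e\xi\rangle$. It remains to prove $\Delta\ge0$. This is clear if $p=0$.

For $|R|=p-1$, put $a_R(g)=\overline{w_g}\,(b_g^*\xi)_R$. This number is zero for $g\in R$. The identity $b^*\xi=0$ says that $\sum_ga_R(g)=0$. In coordinates,
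$$
\Delta=-\sum_R\sum_e\overline{a_R(e)}\ \sum_ga_R(g)\,h_e(R+g).
$$
If $e\in\mathrm{cl}(R)$, the inner sum is zero. Otherwise, let $P$ be the parallel class of $e$ in $N/R$. Then $h_e(R+g)=0$ exactly when $g\in P$, so the inner sum equals $-\sum_{g\in P}a_R(g)$. The parallel classes partition $X\setminus\mathrm{cl}(R)$. Hence
$$
\Delta=\sum_R\ \sum_{P\text{ parallel class of }N/R}\Big|\sum_{g\in P}a_R(g)\Big|^2\ \ge0.\qquad\square
$$

## 3 Two stage stochastic problem with any number of scenarios

### 3.1 Split of the first stage variables along one direction

**Definition 3.1.** *Given vectors $(u_e)_{e\in X}$, numbers $x_e\ge0$ and a subspace $S$, let $x[S]=\sum_{e:u_e\in S}x_e$. The room left by $x$ in a subspace $W$ is*
$$
\rho_x(W)=\min\{\dim S-x[S]:\ S\supseteq W\text{ a subspace}\}.
$$

The function $\rho_x$ is nondecreasing in $W$ and nonincreasing in $x$, and $\rho_x(W)\le\dim W$.

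**Theorem 3.1.** *Let $(u_e)_{e\in X}$ be vectors of a finite dimensional Hermitian space $H$, with $\sum_eu_eu_e^*\preceq I$. Let $Q$ be their Gram matrix, let $x_e=\|u_e\|^2$, and let $0\le\alpha\le1$. Then $F\sim\mathcal D(\alpha Q)$ satisfies, for every subspace $W$,*
$$
\mathbb E\big[\dim(W+\langle F\rangle)-|F|\big]\ \ge\ (1-\alpha)\dim W+\alpha(1-\alpha)\rho_x(W).\tag{4}
$$

*Proof.* The hypothesis implies $Q\preceq I$, so the law is defined. Denote the left side of (4) by $h(W)$. We use induction on $\dim H$.

If $W=0$, then $h(W)=0$ by property 3, and $\rho_x(W)\le0$. This case includes $\dim H=0$.

Otherwise choose a unit vector $y\in W$, and put $H'=y^\perp$. Let $u'_e$ be the projection of $u_e$ on $H'$. Define
$$
w_e=\langle u_e,y\rangle,\qquad\mu_e=|w_e|^2,\qquad m=\sum_e\mu_e\le1 .
$$
The vectors $u'_e$ satisfy the hypothesis in $H'$. Let $Q',x',F',h'$ be the corresponding objects, and let $\rho'$ be their room function. Then $Q=Q'+ww^*$ and $x=x'+\mu$.

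Apply Lemma 2.1 to the kernel $\alpha Q'$, the vector $\sqrt\alpha\,w$, and the matroid of the vectors $u_e$ modulo $W$. Taking spans of the original vectors, we obtain
$$
\mathbb E\dim(W+\langle F\rangle)\ge(1-\alpha m)\,\mathbb E\dim(W+\langle F'\rangle)+\alpha\sum_e\mu_e\,\mathbb E\dim(W+\mathbb Cu_e+\langle F'\rangle).
$$
All these subspaces contain $y$, so projection on $H'$ lowers each dimension by exactly one. Also $\mathbb E|F|=\mathbb E|F'|+\alpha m$. With $W'=W\cap H'$ and $W'_e=W'+\mathbb Cu'_e$, it follows that
$$
h(W)\ge1-\alpha m+(1-\alpha m)\,h'(W')+\alpha\sum_e\mu_e\,h'(W'_e).\tag{5}
$$

We now compare the room functions. Let $W'\subseteq S'\subseteq H'$ and $S=S'+\mathbb Cy$. Then $S\supseteq W$, and $u_e\in S$ if and only if $u'_e\in S'$. Therefore
$$
\dim S'-x'[S']=\dim S-1-x[S]+\mu[S]\ \ge\ \rho_x(W)-1+\mu[W].
$$
Thus $\rho'(W'_e)\ge\rho'(W')\ge\rho_x(W)-1+\mu[W]$. Put
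$$
\Gamma=(1-\alpha)(\dim W-1)+\alpha(1-\alpha)\big(\rho_x(W)-1+\mu[W]\big).
$$
By induction, $h'(W')\ge\Gamma$ and $h'(W'_e)\ge\Gamma$ for every $e$. If $u_e\notin W$, then $\dim W'_e=\dim W'+1$, and so $h'(W'_e)\ge\Gamma+1-\alpha$. Substitution in (5) gives
$$
\begin{aligned}
h(W)&\ge1-\alpha m+\Gamma+\alpha(1-\alpha)(m-\mu[W])\\
&=(1-\alpha)\dim W+\alpha(1-\alpha)\rho_x(W)+\alpha^2(1-m).
\end{aligned}
$$
The last term is nonnegative. $\square$

### 3.2 Scaling of the representation

We next adapt the representation to a given fractional solution. This is an approximate version of the scaling in [3, 7], and we include a proof.

**Lemma 3.2.** *Let $(v_e)_{e\in X}$ in $\mathbb C^d$ represent $M|X$. Let $x\in P(M|X)$ and $0<\varepsilon<1/2$. There are numbers $t_e\ge0$ such that*
$$
G=I+\sum_et_ev_ev_e^*,\qquad\ell_e=t_ev_e^*G^{-1}v_e
$$
*satisfy $(1-2\varepsilon)x_e\le\ell_e\le x_e$ for all $e$. For rational data, rational $t_e$ can be found in time polynomial in the input size and $1/\varepsilon$.*

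*Proof.* If $x_e=0$, set $t_e=0$ and discard $e$. The remaining vectors are nonzero. Start from $t_e=x_e/\|v_e\|^2$, so that $\ell_e\le x_e$. While some $e$ has $\ell_e<(1-2\varepsilon)x_e$, multiply $t_e$ by $1+\varepsilon$.

A step increases $G$. It therefore increases no other $\ell_g$, and multiplies $\ell_e$ by at most $1+\varepsilon$. Hence $\ell\le x$ throughout.

A step multiplies $\det G$ by $1+\varepsilon\ell_e$. Since $(1-\varepsilon)\ln(1+\varepsilon)\ge\varepsilon(1-2\varepsilon)$, the quantity
$$\Psi=\ln\det G-(1-\varepsilon)\sum_ex_e\ln t_e$$
never exceeds its initial value $\Psi_0$.

By the Cauchy–Binet formula, $\det G=\sum_SD_S\prod_{e\in S}t_e$. Here $S$ ranges over the independent sets, and $D_S>0$ is the Gram determinant of $S$. Let $D=\min_SD_S$. For each $g$, the point $(1-\varepsilon)x+\varepsilon\mathbf 1_{\{g\}}$ is a convex combination of independent sets. Averaging the inequalities $\ln\det G\ge\ln D+\sum_{e\in S}\ln t_e$ accordingly yields
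$$\varepsilon\ln t_g\le\Psi_0-\ln D .$$
So the procedure stops.

For rational data, $\Psi_0$, $|\ln D|$ and the initial $|\ln t_g|$ are polynomially bounded. The same then holds for the number of steps and for the lengths of all numbers involved. $\square$

### 3.3 The golden ratio bound

**Theorem 3.3.** *Assume that $M$ is representable in characteristic zero. Let $(x,z)$ be feasible for the relaxation of (1), with first stage value $L_1$ and expected second stage value $L_2$. Then*
$$
z_{IP}\ge\alpha L_1+(1-\alpha^2)L_2\qquad\text{for all }\alpha\in[0,1].\tag{6}
$$
*In particular, $z_{IP}\ge\varphi\,z_{LP}$.*

*If a rational representation and rational scenario data are given explicitly, a randomized algorithm finds a solution of expected value at least $(\varphi-\varepsilon)z_{LP}$. Its running time is polynomial in the input size and $1/\varepsilon$.*

*Proof.* Let $(v_e)_{e\in E}$ represent $M$ over $\mathbb C$. Apply Lemma 3.2 to $x$, and put $u_e=\sqrt{t_e}\,G^{-1/2}v_e$ for $e\in X$. Then
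$$\|u_e\|^2=\ell_e,\qquad\sum_eu_eu_e^*=I-G^{-1}\preceq I .$$
Draw $F$ as in Theorem 3.1. It is independent in $M$, and its expected weight is at least $(1-2\varepsilon)\alpha L_1$.

The invertible map $G^{-1/2}$ preserves dimensions and incidences, and $\ell\le x$. So (4) holds for the original vectors $v_e$ and the original $x$. Since $\dim W\ge\rho_x(W)$, we get
$$
\mathbb E\big[\dim(W+\langle F\rangle)-|F|\big]\ge(1-\alpha^2)\rho_x(W)\quad\text{for every }W.\tag{7}
$$

Take $W=\langle Y_{k,s}\rangle$. For a subspace $S\supseteq W$, the rank inequality for the elements lying in $S$ gives $x[S]+z_k(Y_{k,s})\le\dim S$. Hence $\rho_x(W)\ge z_k(Y_{k,s})$. By (2) and (7), the expected gain of the greedy algorithm in scenario $k$ is at least
$$
(1-\alpha^2)\int_0^\infty z_k(Y_{k,s})\,ds=(1-\alpha^2)\sum_jc_{jk}z_{jk}.
$$
Summing over the scenarios and letting $\varepsilon\to0$ proves (6). The choice $\alpha=\varphi$ gives $1-\alpha^2=\varphi$.

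For the algorithm, solve the relaxation by the ellipsoid method and take a rational $\alpha$ close to $\varphi$. The kernel has the same principal minors as the rational matrix with entries $\alpha t_ev_e^*G^{-1}v_g$. For $S\subseteq T$, the probability that $F\cap T=S$ is the absolute value of the determinant of this matrix restricted to $T$, after $1$ is subtracted from the diagonal entries in $T\setminus S$. So $F$ can be sampled one element at a time. Rescaling $\varepsilon$ finishes the proof. $\square$

## 4 Multiple scenarios: the golden ratio cannot be improved

We build instances in which a solution that earns a fraction $\alpha$ of the first stage value destroys about a fraction $\alpha^2$ of the second stage value. The same construction gives both the gap and the hardness result.

### 4.1 Test systems

**Definition 4.1.** *A test system consists of positive integers $n,q,J$ and finite sets $\mathcal A,\mathcal C$, together with a test $(g_{al},\psi_{al})$ for each $a\in\mathcal A$ and $l\in[J]$. Here $g_{al}\in\mathcal C$ and $\psi_{al}:[q]\to[n]$. For $f:\mathcal C\times[n]\to[0,1]$ with mean $\bar f$, put*
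$$
\mathrm{val}_f(a)=\max_{\sigma\in[q]}\frac1J\sum_lf\big(g_{al},\psi_{al}(\sigma)\big).
$$
*The system is:*

* *$\eta$-sound if $\mathbb E_a(\mathrm{val}_f(a)-\bar f)^+\le\eta$ for every $f$, with $a$ uniform;*
* *satisfiable if there are labels $\sigma_a\in[q]$ and $\tau_g\in[n]$ with $\psi_{al}(\sigma_a)=\tau_{g_{al}}$ for all $a,l$;*
* *balanced if every $\psi_{al}$ takes each value equally often.*

We use the following form of Label Cover hardness [6, 10]. An instance is a biregular bipartite graph in which each edge $ab$ carries a map $p_{ab}$ from left labels to right labels. A labelling satisfies the edge if $p_{ab}$ sends the label of $a$ to the label of $b$. For every $\gamma>0$, it is NP-hard to distinguish instances where some labelling satisfies all edges from instances where none satisfies more than a fraction $\gamma$. The degrees and alphabet sizes depend only on $\gamma$.

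**Lemma 4.1.** *Fix $n\ge2$ and $\eta>0$.*

*(a) There is a balanced $\eta$-sound system with parameter $n$.*

*(b) It is NP-hard to distinguish satisfiable from $\eta$-sound systems with parameter $n$, with $q$ and $J$ depending only on $n$ and $\eta$.*

*Proof.* (a) Let $\mathcal A$ and $\mathcal C$ be singletons, let $q=J=n$, and use the $n$ cyclic shifts as the maps. Then $\mathrm{val}_f=\bar f$.

(b) Put $\delta=\eta/3$ and $\gamma=\delta^3/n$. Given a Label Cover instance, let $\mathcal A$ be its left side. Let $\mathcal C$ consist of the pairs $(b,\chi)$, where $b$ is a right vertex and $\chi$ is any map from right labels to $[n]$. The tests of $a$ are $((b,\chi),\chi\circ p_{ab})$, for all neighbours $b$ and all $\chi$. A labelling that satisfies all edges makes this system satisfiable: take $\tau_{(b,\chi)}=\chi(\text{label of }b)$.

Suppose instead that no labelling satisfies more than a fraction $\gamma$, and fix $f$. For a right vertex $b$ and a right label $\beta$, put
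$$
d_b(\beta)=\mathbb E_\chi f\big((b,\chi),\chi(\beta)\big)-\mathbb E_{\chi,\tau}f\big((b,\chi),\tau\big).
$$
This is the inner product, for uniform $(\chi,\tau)$, of $f$ with the function $n\mathbf 1[\chi(\beta)=\tau]-1$. For distinct $\beta$ these functions are orthogonal, and each has squared norm $n-1$. Bessel's inequality gives $\sum_\beta d_b(\beta)^2\le n$. So the list $\{\beta:d_b(\beta)>\delta\}$ has at most $n/\delta^2$ members.

Give each left vertex a label attaining $\mathrm{val}_f(a)$, and give each right vertex a random label from its list when the list is nonempty. The bound $\gamma$ shows that the projected left label belongs to the list on at most a fraction $\gamma n/\delta^2=\delta$ of the edges. By biregularity,
$$\mathbb E_a\mathrm{val}_f(a)\le\bar f+2\delta .$$

Finally, replace left vertices and left labels by $s$-tuples of them, where $s=\lceil\delta^{-2}\rceil$. A tuple receives the tests of all its components, each test reading the label of its own component. Satisfiability is preserved. The new value is an average of $s$ independent old values, so its standard deviation is at most $\delta$. The new system is therefore $3\delta$-sound. $\square$

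### 4.2 The instance associated with a test system

Fix a field, a test system, an integer $m\ge2$, a number $\eta>0$ and a rational $\lambda\in[0,2]$. Repeating all tests equally often preserves the three properties of Definition 4.1. We may thus assume $\ln(q+1)\le\eta^2J$.

**Vertices.** Define successively, for $i\in[m]$,
$$
T_i=\mathcal A\times\prod_{h<i}T_h^{\,J}\times[N_i],\qquad V_i=T_i\times\mathcal C\times[n].
$$
Here $N_i$ is the least positive integer for which
$$
\sum_{h<i}|V_h|+mJn\le\eta|T_i|.\tag{8}
$$
The members of $V_i$ are the *vertices of layer $i$*. All vertices together form the basis of the ambient space. A vertex $v=(t,g,\tau)\in V_i$ carries, through $t$, a *type* $a\in\mathcal A$ and *pointers* $p_{hl}\in T_h$ for $h<i$ and $l\in[J]$.

**First stage.** For each such $v$ and each $\sigma\in[q]$, there is a first stage element
$$
e(v,\sigma)=v+\sum_{h<i}\sum_{l\in[J]}\big(p_{hl},\,g_{al},\,\psi_{al}(\sigma)\big),
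$$
of weight $\lambda/(m|V_i|)$. The summand indexed by $(h,l)$ is a vertex of layer $h$, which we call the $(h,l)$-*term*.

**Second stage.** The second stage elements are the vertices. A scenario is drawn by choosing uniformly a pair $i<j$, a vertex $v\in V_j$ and an index $l\in[J]$. Its *line* $L$ consists of the $|T_i|$ vertices obtained from $v$ by letting the pointer $p_{il}$ range over $T_i$. Each vertex of $L$ has weight $1/|T_i|$, and all others have weight zero.

For fixed $m,n,q,J,\eta$, the instance has size polynomial in $|\mathcal A|+|\mathcal C|$.

Given a first stage set $F$, we call a vertex $v$ *attached* if $F$ contains some $e(v,\sigma)$.

**Lemma 4.2.**

*(a) If the system is $\eta$-sound, then $z_{IP}\le1+\lambda^2/4+5\eta+1/(m-1)$.*

*(b) If it is satisfiable, then $z_{IP}\ge\lambda(1-1/n)+1-\eta$. If it is balanced, the same lower bound holds for $z_{LP}$.*

*Proof.* (a) Let $F$ be independent. Let $\alpha_i$ be the fraction of attached vertices in $V_i$, and let $\bar\alpha$ be the mean of the $\alpha_i$.

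The elements of $F$ from layer $i$ lie in the span of the attached vertices of $V_i$ and of the lower layers. By (8), there are at most $(\alpha_i+\eta)|V_i|$ of them. So the first stage value is at most $\lambda(\bar\alpha+\eta)$.

Fix $i<j$. Let $f(g,\tau)$ be the fraction of $p\in T_i$ for which $(p,g,\tau)$ is not attached. Then $\bar f=1-\alpha_i$. For $v\in V_j$, let $B(v)$ be the maximum over $\sigma$ of the fraction of indices $l$ for which the $(i,l)$-term of $e(v,\sigma)$ is not attached.

For uniform $v$, the type $a$ and the pointers $p_{il}$ are independent and uniform. Given $a$ and $\sigma$, the fraction just considered is an average of $J$ independent indicators, with mean at most $\mathrm{val}_f(a)$. Hoeffding's lemma, applied to the maximum of these $q$ centred averages and zero, gives
$$\mathbb E\big(B(v)-\mathrm{val}_f(a)\big)^+\le\sqrt{\ln(q+1)/(2J)}\le\eta .$$
By soundness, $\mathbb E(B(v)-\bar f)^+\le2\eta$.

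Call $(v,l)$ *blocked* if $F$ contains an element $e(v,\sigma)$ whose $(i,l)$-term is attached. A uniform pair $(v,l)$ is blocked with probability at least
$$
\mathbb E\big[\mathbf 1[v\text{ attached}]\,(1-B(v))\big]\ge\alpha_i\alpha_j-2\eta .
$$

Consider a scenario with these $i,j$, with index $l$ and line $L$. Let $Z$ be spanned by the layers below $i$ and by all terms, other than the $(i,l)$-term, of the elements $e(v,\sigma)$ with $v\in L$. The type and the other pointers are constant on $L$. Hence there are at most $mJn$ such terms, and $\dim Z\le\eta|T_i|$.

An attached vertex of layer $i$ lies in $\langle F\rangle+Z$. Therefore so does every $v\in L$ for which $(v,l)$ is blocked. The gain in this scenario is thus at most $\eta$ plus the fraction of vertices of $L$ that are not blocked.

A uniform vertex of the random line is uniform in $V_j$ and independent of $l$. So the expected gain for the pair $i<j$ is at most $1-\alpha_i\alpha_j+3\eta$. The mean of $\alpha_i\alpha_j$ over all pairs is at least $\bar\alpha^2-1/(m-1)$. The total value is therefore at most
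$$\lambda\bar\alpha+1-\bar\alpha^2+5\eta+1/(m-1),$$
and $\lambda\bar\alpha-\bar\alpha^2\le\lambda^2/4$.

(b) Suppose that $F$ contains at most one element $e(v,\sigma)$ for each $v$. By triangularity, $F$ is independent, and the unattached vertices form a basis modulo $\langle F\rangle$.

Consider a scenario with layers $i<j$, index $l$ and line $L$ of type $a$. If no vertex of $L$ is attached, the gain is $1$.

Suppose next that all vertices of $L$ are attached with the same label $\sigma$, and that no vertex $w_p=(p,g_{al},\psi_{al}(\sigma))$, $p\in T_i$, is attached. Let $v_p$ be the vertex of $L$ with pointer $p$. Then
$$v_p-v_{p'}\equiv w_{p'}-w_p\pmod{\langle F\rangle}.$$
So $L$ has rank at least $|T_i|-1$ modulo $\langle F\rangle$, and the gain is at least $1-\eta$.

If the system is satisfiable, attach each vertex $(t,g,\tau)$ with $\tau\ne\tau_g$, using the label $\sigma_a$ of its type. The first stage value is $\lambda(1-1/n)$, and every scenario falls into one of the two cases above.

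If the system is balanced, put $x_e=(1-1/n)/q$ for all first stage elements. Fix a scenario. For every layer $h$, draw $\sigma_h\in[q]$ and $\tau_h\in[n]$ independently and uniformly, except that we set $\tau_i=\psi_{al}(\sigma_j)$. This label is still uniform and independent of $\sigma_i$. Attach the vertices $(t,g,\tau)\in V_h$ with $\tau\ne\tau_h$, using $\sigma_h$.

The resulting random set has marginals $x$, and it always falls into one of the two cases. Extend it greedily and average. This gives $z_k$ with $(x,z_k)\in P(M)$ and second stage value at least $1-\eta$. The vector $x$ is the same for all scenarios, so the bound on $z_{LP}$ follows. $\square$

### 4.3 Gap and hardness

**Theorem 4.3.** *Fix a field and $\varepsilon>0$. There is an instance of (1), represented over this field, with $z_{IP}\le(\varphi+\varepsilon)z_{LP}$. When $K$ is part of the input, it is NP-hard to approximate $z_{IP}$ within $\varphi+\varepsilon$, even with an explicit representation over the prime subfield.*

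*Proof.* Combine Lemmas 4.1 and 4.2, with $m,n$ large and $\eta$ small. The quotient of the two bounds in Lemma 4.2 tends to $(1+\lambda^2/4)/(1+\lambda)$. As $\lambda\to2\varphi$, this tends to $(1+\varphi^2)/(1+2\varphi)=\varphi$. $\square$

Since $1+\lambda^2/4=\max_\alpha(\alpha\lambda+1-\alpha^2)$, the same instances show that the whole trade-off (6) is best possible.

## 5 The case of forests

Theorem 3.3 applies to forests, but the instances of Section 4 need not be graphic. To bound the gap for graphs, we iterate $K_{2,N}$, a familiar obstacle in matroid selection [2].

**Theorem 5.1.** *Over all graphs and all numbers of scenarios, the infimum of $z_{IP}/z_{LP}$ lies between $\varphi$ and $1/\sqrt2$.*

*Proof.* Only the upper bound remains. Level $0$ has two vertices, which form its only *pair*. For $t=1,\dots,T$, give each pair of level $t-1$ its own $N$ children. Join each child to both parents by first stage edges. Any two siblings form a pair of level $t$ and are joined by a second stage edge.

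If level $t$ has $n_t$ vertices, their edges to their parents have weight $1/(Tn_t)$. A scenario chooses $t\in[T]$ uniformly and then a pair of level $t$ uniformly. It gives weight $1$ to the edge of this pair and weight $0$ to the others.

Fix a scenario. Let each vertex of positive level choose one parent uniformly. Couple these choices so that the two members of the scenario pair, and of each of its ancestor pairs of positive level, choose different parents. The result is a forest with marginals $1/2$ that separates the scenario pair. Hence $z_{LP}\ge2$.

Now let $F$ be a first stage forest, and let $F_t$ be its restriction to the levels up to $t$. Let $p_t$ be the fraction of pairs of level $t$ that are connected in $F_t$, so that $p_0=0$. Let $s_t$ be the fraction of vertices of level $t$ that are joined in $F$ to a parent. At most one child of each pair is joined to both parents. The value of $F$ is therefore at most
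$$
\frac1T\sum_{t=1}^T\Big(s_t+\frac1N+1-p_t\Big).\tag{9}
$$

Consider a pair of level $t-1$ that meets $\kappa\in\{1,2\}$ components of $F_{t-1}$, and suppose that a fraction $s$ of its children are joined to it. With $\delta=1/(N-1)$, at least a fraction $s^2/\kappa-\delta$ of the pairs of its children are connected in $F_t$. The mean of $\kappa$ is $2-p_{t-1}$, so the Cauchy–Schwarz inequality gives
$$s_t^2\le(p_t+\delta)(2-p_{t-1}).$$
With $\theta=1+\sqrt2$, it follows that
$$2s_t\le\theta(p_t+\delta)+(2-p_{t-1})/\theta .$$
Sum over $t$ and use $\theta-1/\theta=2$. Then (9) is at most $1+1/\theta+O(1/N+1/T)$, and $1+1/\theta=\sqrt2$. $\square$

## 6 Conclusion

For matroids representable in characteristic zero, with no bound on the number of scenarios, the worst ratio $z_{IP}/z_{LP}$ is exactly $(\sqrt5-1)/2$. For rational representations, randomized rounding of the relaxation studied in [8] approaches this ratio, and any larger ratio is NP-hard.

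Two questions remain. The exact ratio for forests is not determined, and lies in $[\varphi,1/\sqrt2]$. We also do not know whether the bound $\varphi$ holds for every matroid. Lemma 2.1 allows an arbitrary matroid $N$, but the random set and the split of Section 3.1 require an inner product.

## References

[1] Asadpour, A., Goemans, M., Mądry, A., Oveis Gharan, S., and Saberi, A. (2017). An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. *Operations Research*, 65.

[2] Babaioff, M., Immorlica, N., and Kleinberg, R. (2007). Matroids, secretary problems, and online mechanisms. *Proc. SODA 2007*.

[3] Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134.

[4] Chekuri, C., Vondrák, J., and Zenklusen, R. (2010). Dependent randomized rounding via exchange properties of combinatorial structures. *Proc. FOCS 2010*.

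[5] Escoffier, B., Gourvès, L., Monnot, J., and Spanjaard, O. (2010). Two-stage stochastic matching and spanning tree problems: polynomial instances and approximation. *European Journal of Operational Research*, 205.

[6] Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45.

[7] Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65.

[8] Letournel, M., Lisser, A., and Schulz, R. (2011). Is the polytope associated with a two stage stochastic problem TDI? Rapport de Recherche 1546, LRI, Université Paris Sud.

[9] Lyons, R. (2003). Determinantal probability measures. *Publications Mathématiques de l'IHÉS*, 98.

[10] Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*, 27.

[11] Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

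[12] Zhou, Y., Gu, Y., Du, D., and Sun, H. Two-stage matroid selection under distributional ambiguity and tail risk. arXiv:2612.43634.
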